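# The Extended Neighborhood in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extended neighborhood of Orlin and Sharma for the traveling salesman problem when the $n$ cities are points of $\mathbb R^d$, with $d$ fixed and $n$ tending to infinity. A tour $T'$ lies in the extended neighborhood of $T$ if no placement of the cities makes $T$ locally optimal and $T'$ shorter. We show that for $k\ge 100d$, the extended neighborhood of $k$-opt contains all but an $O(1/n)$ fraction of the tours, simultaneously for all norms on $\mathbb R^d$. Thus a neighborhood of polynomial size has the same local optima as one containing almost every tour. The linear dependence on $d$ is necessary. There is an absolute constant $C$ such that, for Euclidean distances in dimension $d\ge Cb$, every cost-independent neighborhood with at most $n^b$ tours has an extended neighborhood containing only an $n^{-\Omega(n)}$ fraction of the tours. Here $b$ is a fixed positive integer. We also show that the first result fails for metrics of bounded doubling dimension.

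## 1. Introduction

An instance of the symmetric traveling salesman problem (TSP) assigns a cost $c_{ij}$ to each pair of cities in $V=\{1,\dots,n\}$. We identify a tour $T$ with its set of edges and write $c(T)$ for its cost. A *neighborhood structure* $N$ assigns to each tour $T$ a set $N(T)$ of tours, which does not depend on the costs. The tour $T$ is *locally optimal* if no member of $N(T)$ is cheaper. The neighborhood $k\text{-opt}(T)$ consists of the tours that omit at most $k$ edges of $T$, and its local optima are called *$k$-optimal*.

Orlin and Sharma [2002] defined the *extended neighborhood* $N^*$ to be the largest neighborhood structure having the same local optima as $N$ on every instance of a given class. Their Lemma 1 gives the description that we use throughout:

> $T'\in N^*(T)$ if and only if $c(T')\ge c(T)$ in every instance of the class in which $T$ is locally optimal.

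For arbitrary costs they proved that $2\text{-opt}^*(T)$ has at least $(n/2-2)!$ members, which is roughly the square root of the number of tours. They also proved that imposing the triangle inequality leaves $2\text{-opt}^*$ unchanged, and they suggested studying other restricted classes of costs.

We consider geometric classes. In the class $\mathbf E_d$, the cities are distinct points $p_1,\dots,p_n$ of $\mathbb R^d$ and $c_{ij}$ is the Euclidean distance. In the larger class $\mathbf X_d$, an instance may use any norm on $\mathbb R^d$. We ask the following question. *In dimension $d$, how large must a neighborhood be for its extended neighborhood to contain almost all tours?* The answer is $n^{\Theta(d)}$. More precisely, we prove the following, with $d$, $k$ and $b$ fixed and $n\to\infty$.

1. If $k\ge100d$, then for the class $\mathbf X_d$, and hence for $\mathbf E_d$, the set $k\text{-opt}^*(T)$ contains a $1-O(1/n)$ fraction of all tours. It contains every $T'$ whose union with $T$ is locally sparse and expanding (Theorem 1).

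2. There is an absolute constant $C$ with the following property. If $b$ is a positive integer, $d\ge Cb$ and $|N(T)|\le n^b$, then for the class $\mathbf E_d$ the set $N^*(T)$ contains an $n^{-\Omega(n)}$ fraction of all tours (Theorem 2). In particular, $k\text{-opt}^*$ passes from almost no tours to almost all tours when $k$ is of order $d$.

3. For metrics of doubling dimension one, every extended neighborhood is the same as for arbitrary costs (Proposition 1). No neighborhood of polynomial size has the property in item 1 for these metrics.

The only earlier bound that we know on $k\text{-opt}^*$ for geometric instances is the one inherited from Orlin and Sharma. Three other lines of work are related.

The first concerns exact neighborhoods, for which $N^*(T)$ contains every tour. For arbitrary costs these must be exponentially large (Savage, Weiner and Bagchi [1976]). The second concerns approximation. Chandra, Karloff and Tovey [1999] showed that 2-optimal tours in a fixed normed space are within a factor $O(\log n)$ of optimal. Brodowsky, Hougardy and Zhong [2023] showed that the worst ratio in the Euclidean plane is $\Theta(\log n/\log\log n)$ for each fixed $k$. So "almost all" in item 1 cannot be improved to "all" when $d\ge2$.

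The third is domination analysis. Punnen, Margot and Kabadi [2003] showed that 2-opt finds a tour at least as good as $(n-2)!/2$ tours. Kühn, Osthus and Patel [2016] gave an algorithm that dominates a $1-o(1)$ fraction of the tours when all costs are 0 or 1. In results of this kind, the dominated tours depend on the instance. In item 1 they are fixed before the cities are placed.

Section 2 describes the union of a fixed tour and a random tour. Section 3 decomposes small parts of this union into short alternating trails, and Section 4 uses the trails to prove Theorem 1. Section 5 constructs the instances needed for Theorem 2, which is proved in Section 6. Section 7 treats doubling metrics, and Section 8 lists open questions.

## 2. The Union of Two Tours

We fix $T=1,2,\dots,n,1$. Given a second tour $T'$, let $G$ be the 4-regular multigraph formed by the edges of $T$ and the edges of $T'$. An edge common to both tours appears twice and forms a cycle of length two. For $S\subseteq V$, we write $T'[S]$ for the edges of $T'$ with both ends in $S$, and $\partial_GS$ for the edges of $G$ with exactly one end in $S$. We use the same notation for other graphs.

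Suppose that $T'$ is chosen uniformly at random. For any set $F$ of $j\le n/2$ edges,
$$\Pr(F\subseteq T')\le(4/n)^j. \tag{1}$$
Indeed, the probability is zero unless $F$ forms $i\le j$ disjoint paths. In that case $F$ lies in $2^{i-1}(n-j-1)!$ of the $(n-1)!/2$ tours.

We say that $T'$ is *$K$-generic* if it satisfies two conditions:

- **(G1)** Every set $S$ with $|S|\le K$ spans at most $|S|$ edges of $G$.
- **(G2)** Every set $S$ with $K\le|S|\le n/2$ has $|\partial_GS|\ge|S|/20$.

**Lemma 1.** *For fixed $K\ge3$, all but an $O(1/n)$ fraction of the tours are $K$-generic.*

**Proof.** Suppose that $S$ violates (G1) and splits into $i$ paths of $T$, counting single cities as paths. Then $S$ spans $|S|-i$ edges of $T$, and so at least $i+1$ edges of $T'$. There are at most $(nK)^i$ choices of $S$ and $K^{2(i+1)}$ choices of these edges. By (1), condition (G1) fails with probability $O(1/n)$.

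A set $S$ is determined by $\partial_TS$ up to complementation. So the number $Q_j$ of sets of size $j$ with $|\partial_TS|<j/20$ is at most $2(20en/j)^{j/20}$. By symmetry, a given set of size $j$ has $|\partial_{T'}S|<j/20$ with probability $Q_j/\binom nj$. Since $(20e)^{1/10}<1.5$, condition (G2) fails with probability at most
$$\sum_{K\le j\le n/2}Q_j^2\Big/\binom nj\le\sum_{K\le j\le n/2}4\bigl(1.5\,(j/n)^{0.9}\bigr)^j .$$
The terms with $j\le\sqrt n$ sum to $O(n^{-0.45K})$. Each remaining term is at most $4(0.81)^j$. ♦

## 3. Short Alternating Trails

It is standard to compare two tours by decomposing their union into alternating trails; see Lin and Kernighan [1973]. We need trails whose length is logarithmic in the size of the region they cover. We obtain them by always entering the smaller of two subtrees, as in the light-edge argument of Sleator and Tarjan [1983].

**Lemma 2.** *Suppose that (G1) holds and that $A\subseteq V$ has $|A|<K<n$. There are edge-disjoint trails in $G$ that together cover $T'[A]$ and have the following properties. For each trail, $R$ denotes its edges from $T$ and $F$ its edges from $T'$.*

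1. *The trail alternates between $T$ and $T'$, it begins and ends with edges of $T$, and $\emptyset\ne F\subseteq T'[A]$.*
2. *$|R|+|F|\le2\log_2K+8$.*
3. *The multigraph $(T\setminus R)\cup F$ has no cycle whose cities all lie in $A$.*

**Proof.** Take the edges of $G$ that meet $A$, and regard each edge end outside $A$ as a separate leaf. There are at most $4K$ leaves. By (G1), each component of the resulting graph is a tree or has exactly one cycle $Z$. In a tree, direct the edges away from one of its leaves. Otherwise, direct the edges outside $Z$ away from $Z$. The *size* of a directed edge is the number of leaves to which it leads.

At each city of $A$ we match the two edges of $T$ with the two edges of $T'$, as follows.

- A city not on a cycle has one entering edge. Match this edge with the smaller of the two edges of the other tour, breaking ties arbitrarily. Match the remaining two edges with each other.
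- A cycle $Z$ has fewer than $n$ cities, so it uses both tours. Choose a city $z$ at which the two edges of $Z$ come from different tours. At $z$, match these two edges with each other, and match the remaining two with each other.
- At any other city of $Z$, match each edge of $Z$ with an edge of the other tour that is not in $Z$.

Following the matched pairs partitions the edges into alternating trails. Once a trail traverses a directed edge forwards, it continues forwards until it reaches a leaf, and the size at least halves at every step. Such a directed path has at most $\log_2(4K)+1$ edges. Every trail consists of at most two directed paths and at most two edges of $Z$. It therefore joins two leaves and has at most $2\log_2K+8$ edges.

Only the first and last edges of a trail leave $A$. Delete each of these that belongs to $T'$, and discard any trail left without an edge of $T'$. The remaining trails cover $T'[A]$ and have properties 1 and 2.

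A cycle of $G$ within $A$ is one of the cycles $Z$. A trail containing the $T'$-edge of $Z$ at $z$ also contains the $T$-edge of $Z$ at $z$. Hence $(T\setminus R)\cup F$ never contains both of these edges, and property 3 follows. ♦

## 4. A Lower Bound on the Size of $k$-opt\*

In this section we fix $d$ and set
$$K=2^{32d+13}.$$
If $k\ge100d$, then $k\ge2\log_2K+8$. We consider an instance of $\mathbf X_d$. We use the standard volume bound that, for $0<\delta\le1$, a ball of radius $\tau$ is covered by at most $(3/\delta)^d$ balls of radius $\delta\tau$.

The plan is to take a ball that contains all but fewer than $K$ cities. Inside the ball, local optimality makes $T$ short, and expansion then makes $T'$ long. The cities outside the ball may be arbitrarily far away, so no constant factor can be lost on them. We handle them with the trails of Lemma 2.

Choose an origin, to be specified later, and let $r_i=\|p_i\|$ and $A_t=\{i:r_i>t\}$. Following Clarke and Wright [1964], define the *saving* of an edge as $s_{ij}=r_i+r_j-c_{ij}$. Then
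$$0\le s_{ij}\le2\min(r_i,r_j),$$
and every tour $U$ has $c(U)=2\sum_ir_i-s(U)$.

For $\rho>0$, write $\bar r_i=\min(r_i,\rho)$ and $a_i=r_i-\bar r_i$. With $x^+=\max(x,0)$, define
$$c^\rho_{ij}=(c_{ij}-a_i-a_j)^+,\qquad s^\rho_{ij}=(s_{ij}-2\rho)^+ .$$
The truncated cost $c^\rho$ is nondecreasing in $\rho$.

We have $c_{ij}-a_i-a_j=\bar r_i+\bar r_j-s_{ij}$. If $i,j\in A_\rho$, this equals $2\rho-s_{ij}$. Otherwise it is at least $|\bar r_i-\bar r_j|$, and $s^\rho_{ij}=0$. In both cases,
$$c_{ij}=a_i+a_j+c^\rho_{ij}-s^\rho_{ij}\qquad\text{and}\qquad|\bar r_i-\bar r_j|\le c^\rho_{ij}\le\bar r_i+\bar r_j. \tag{2}$$
Summing the lower bound over a tour $U$ gives
$$c^\rho(U)\ge\int_0^\rho|\partial_UA_t|\,dt. \tag{3}$$

**Lemma 3.** *Suppose that $T$ is $k$-optimal with $k\ge100d$, that (G1) holds, and that $|A_\rho|<K<n$. Then*
$$c(T')-c(T)\ge c^\rho(T')-c^\rho(T)-3\rho\,|\partial_TA_\rho| .$$

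**Proof.** Apply Lemma 2 to $A=A_\rho$, and consider one of the trails. By property 1, the graph $J=(T\setminus R)\cup F$ has maximum degree two. Each cycle of $J$ contains an edge of $F$, so $J$ has at most $|F|$ cycles. By property 3, each cycle has a city outside $A$. The edges of $J$ at such a city belong to $T$ and have saving at most $2\rho$.

Delete one such edge from each cycle, and join the resulting paths into a tour $U$ in any way. The tour $U$ omits at most $|R|+|F|\le k$ edges of $T$, so $s(U)\le s(T)$. Since savings are nonnegative,
$$s(U)\ge s(T)-s(R)+s(F)-2\rho|F| .$$
Using $|R|=|F|+1\le2|F|$, we obtain
$$s^\rho(F)\le s(F)\le s(R)+2\rho|F|\le s^\rho(R)+6\rho|F| .$$

The trails are edge-disjoint and cover $T'[A]$, and $s^\rho$ vanishes on the other edges of $T'$. Summing over the trails gives $s^\rho(T')\le s^\rho(T)+6\rho\,|T'[A]|$. By (G1),
$$|T'[A]|\le|A|-|T[A]|=|\partial_TA|/2 .$$
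The lemma now follows from the identity in (2). ♦

The next lemma adapts the packing argument of Chandra, Karloff and Tovey [1999] to truncated costs. Let
$$\psi(x)=\inf_{0<\delta\le1}\bigl(2\delta x+(3/\delta)^{2d}\bigr).$$
This function is nondecreasing, and $\psi(x)=o(x)$. Taking $\delta=2^{-14}$ shows that
$$\psi(x)\le2^{-12}x\quad\text{for }x\ge K. \tag{4}$$

**Lemma 4.** *If $T$ is 2-optimal, then for every $\rho>0$,*
$$c^\rho(T)\le8\int_0^{\rho/2}\psi(|A_t|)\,dt .$$

**Proof.** Let $q_i$ be the radial projection of $p_i$ onto the ball of radius $\rho$, so that $\|q_i\|=\bar r_i$ and $\|p_i-q_i\|=a_i$. Fix $\tau\in\{\rho,\rho/2,\rho/4,\dots\}$, and consider the edges $(i,i+1)$ of $T$ with $\tau/2<\max(\bar r_i,\bar r_{i+1})\le\tau$. There are at most $2|A_{\tau/2}|$ of them, and each has truncated cost at most $2\tau$.

Partition the ball of radius $\tau$ into at most $(3/\delta)^d$ cells of diameter at most $2\delta\tau$. Label the edge $(i,i+1)$ with the ordered pair of cells containing $q_i$ and $q_{i+1}$. If distinct edges $(i,i+1)$ and $(j,j+1)$ have the same label, then
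$$c_{i,i+1}+c_{j,j+1}\le c_{ij}+c_{i+1,j+1}\le a_i+a_{i+1}+a_j+a_{j+1}+4\delta\tau .$$
The first inequality holds by 2-optimality, and it is an identity when the two edges are adjacent. So at most one edge with each label has truncated cost above $2\delta\tau$.

The edges under consideration therefore have total truncated cost at most $4\delta\tau|A_{\tau/2}|+2\tau(3/\delta)^{2d}$. Taking the infimum over $\delta$ bounds this total by
$$2\tau\,\psi(|A_{\tau/2}|)\le8\int_{\tau/4}^{\tau/2}\psi(|A_t|)\,dt .$$
Summing over $\tau$ gives the result. ♦

**Theorem 1.** *Let $d\ge1$ and $k\ge100d$, and let $n$ be sufficiently large in terms of $d$. For the class $\mathbf X_d$, the set $k\text{-opt}^*(T)$ contains every $K$-generic tour. In particular, for fixed $d$ it contains a $1-O(1/n)$ fraction of all tours.*

**Proof.** Let $\beta=12^{-d}/2$, and take $n$ so large that $\beta n\ge K$ and $\psi(n)\le2^{-12}\beta n$. Let $T'$ be $K$-generic, and consider any instance in which $T$ is $k$-optimal.

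Take a smallest closed ball that contains at least $\beta n$ cities. Let its center be the origin, and let $r_*>0$ be its radius. The concentric ball of radius $2r_*$ is covered by $12^d$ balls of radius $r_*/2$, each containing fewer than $\beta n$ cities. Hence $|A_{2r_*}|>n/2$. Let $\rho_0$ be the $K$-th largest of the numbers $r_i$, so that $\rho_0>2r_*$. Define
$$\mu(t)=\min(|A_t|,\,n-|A_t|),\qquad I=\int_{r_*}^{\rho_0}\mu(t)\,dt,\qquad\Lambda=c^{2\rho_0}(T).$$

We first bound $\Lambda$. If $r_*\le t<\rho_0$, then $|A_t|\ge K$ and $n-|A_t|\ge\beta n$. So $\mu(t)\ge K$, and $\psi(|A_t|)\le2^{-12}\mu(t)$ by (4) and the choice of $n$. If $0\le t<r_*$, then
$$\psi(|A_t|)\le2^{-12}\beta n\le2^{-12}\mu(t+r_*).$$
Lemma 4 now gives $\Lambda\le8\cdot2\cdot2^{-12}I=I/256$.

By (3) and averaging, some $\rho\in[\rho_0,2\rho_0]$ satisfies $\rho_0|\partial_TA_\rho|\le\Lambda$. For this $\rho$ we have
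$$|A_\rho|<K,\qquad c^\rho(T)\le\Lambda,\qquad3\rho\,|\partial_TA_\rho|\le6\Lambda .$$
For $r_*\le t<\rho_0$, condition (G2) applies to $A_t$ or to its complement. So by (3),
$$c^\rho(T)+c^\rho(T')\ge\int_{r_*}^{\rho_0}|\partial_GA_t|\,dt\ge I/20 .$$
Lemma 3 then yields
$$c(T')-c(T)\ge I/20-8\Lambda\ge I/20-I/32>0 .$$
Thus $T'\in k\text{-opt}^*(T)$. The last statement follows from Lemma 1. ♦

## 5. Instances in Which Every Improvement Is Long

We now work with the Euclidean norm. Given a typical tour $T'$, we place the cities so that $T'$ is shorter than $T$, while every tour shorter than $T$ shares a long alternating path with $T'$.

We certify optimality by disjoint balls centered at the cities, which are the control zones of Jünger and Pulleyblank [1993]. The balls will touch along a large 4-regular tree in $G$. At each level of the tree their number grows by a factor of 3 and their radii shrink by a factor of more than 3, so the boundary of the tree matters very little.

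A *layered graph* is a finite graph whose vertices have levels $\ell(v)\ge0$, with a single root at level 0, in which every edge joins a *parent* to a *child* one level deeper. Every vertex has at most four children. Every vertex other than the root has one or two parents. A vertex with two parents is called *terminal*. We require that a terminal vertex has no children and is the only child of each of its parents.

Set $\lambda=0.3$ and $u=\sqrt{0.79}/1.3<0.684$.

**Lemma 5.** *Suppose that a layered graph has at most $M$ vertices on each level, and that $d>2+80000\ln(16M)$. Let $r_v=\lambda^{\ell(v)}$. There are unit vectors $x_v\in\mathbb R^d$ such that the points $p_v=r_vx_v$ satisfy, for all $v\ne w$,*
$$\|p_v-p_w\|=u(r_v+r_w)\quad\text{if $vw$ is an edge,}$$
$$\|p_v-p_w\|\ge u(r_v+r_w)+\max(r_v,r_w)/50\quad\text{otherwise.}$$
*Moreover, the vectors of the children of the root are mutually orthogonal, and each has inner product $1/2$ with the vector of the root.*

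**Proof.** Let $\varepsilon=1/200$. Give the root any unit vector. We construct the other vectors level by level, one family at a time. A family is either a terminal vertex or the set of nonterminal children of one vertex. Different families have disjoint sets of parents.

For the nonterminal children $w$ of a vertex $v$, let the vectors $z_w$ be distinct vertices of a randomly rotated regular tetrahedron, centered at 0 and inscribed in the unit sphere of $x_v^\perp$. Put
$$x_w=\tfrac12x_v+\tfrac{\sqrt3}2z_w .$$
The $z_w$ have inner products $-1/3$, so these $x_w$ are mutually orthogonal.

For a terminal vertex $w$ with parents $v$ and $v'$, let $g=\langle x_v,x_{v'}\rangle$. The induction below gives $|g|\le3\varepsilon$. Let $z_w$ be a random unit vector orthogonal to $x_v$ and $x_{v'}$, and put
$$x_w=\frac{x_v+x_{v'}}{2+2g}+\sqrt{1-\frac1{2+2g}}\;z_w .$$

In both cases $x_w$ is a unit vector whose inner product with the vector of each parent is $1/2$. The coefficients of the parents sum to a number $\theta_w$, which is $1/2$ in the first case and at most $1.1$ in the second.

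A uniform unit vector $z\in\mathbb R^j$ satisfies $\Pr(|\langle z,y\rangle|>\varepsilon)\le2e^{-j\varepsilon^2/2}$ whenever $\|y\|\le1$ (Ball [1997], Lemma 2.2). We have $16Me^{-(d-2)\varepsilon^2/2}<1$. So each family can be chosen such that $|\langle z_w,x_a\rangle|\le\varepsilon$ for all its members $w$ and all vertices $a$ on the preceding level or in an earlier family of the same level. For these pairs,
$$|\langle x_w,x_a\rangle|\le\theta_w\max_{v\text{ parent of }w}|\langle x_v,x_a\rangle|+\varepsilon. \tag{5}$$

We claim that distinct vertices on one level have inner product at most $6\varepsilon$ in absolute value, and at most $3\varepsilon$ if neither is terminal. Within a family the inner product is zero. For $w$ and $w'$ in different families, the parents are distinct and nonterminal. By induction, two applications of (5) give the bound $\theta_w(3\theta_{w'}+1)\varepsilon+\varepsilon$. This proves the claim. By (5) again, nonadjacent vertices on consecutive levels have inner product at most $8\varepsilon$.

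It remains to compute distances. Scale so that $1=r_v\ge r_w$. An edge has length $\sqrt{1.09-0.3}=1.3u$, as required. For a nonedge, $\|p_v-p_w\|-u(r_v+r_w)$ is at least

- $\sqrt{1.94}-2u$ if the levels are equal;
- $\sqrt{1.066}-1.3u$ if they differ by one;
- $0.91-1.09u$ if they differ by two or more.

All three numbers exceed $1/50$. ♦

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let $m$ be a positive integer, let $D=110m$, and let $d\ge C_0m$. Suppose that the cities within distance $D+1$ of a city $v_0$ in $G$ induce a tree. Then there is an instance of $\mathbf E_d$ such that*

1. *$c(T')<c(T)$; and*
2. *for every tour $U$ with $c(U)<c(T)$, there is a path with $2m$ edges that starts at $v_0$ and whose edges lie alternately in $T$ and in $(U\cap T')\setminus T$, beginning with $T$.*

**Proof.** We first build an instance in which $T$ is optimal and $T'$ is nearly optimal. We then move $v_0$.

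*Step 1: the layered graph.* Let $W$ be the set of cities within distance $D$ of $v_0$, and give each of them its distance as its level. Let $H=T\cup T'[W]$.

The cities outside $W$ split into maximal paths $w_1,\dots,w_j$ of $T$, each attached at both ends to level $D$. By hypothesis, $j\ge3$. Fix an integer $h\ge2$ with $n\lambda^h\le1$. For each such path, let $i_*=\min(\lceil j/2\rceil,h)\ge2$. For $i<i_*$, put $w_i$ and $w_{j+1-i}$ on level $D+i$. Contract the remaining cities of the path, which we call a *block*, to one terminal vertex on level $D+i_*$.

This turns $H$ into a layered graph $H_0$, and it turns $T$ into a Hamiltonian cycle of $H_0$. Level $D$ has $4\cdot3^{D-1}$ vertices, and there are at most that many paths outside $W$. So every level has at most $M=3^{D+1}$ vertices. Every level other than $D+h$ also represents at most $M$ cities.

*Step 2: the placement.* For a suitable $C_0$, Lemma 5 applies to $H_0$. For the moment, put all cities of a block at the point of its terminal vertex. Let $\eta=\lambda^{2m}/200$. We claim the following.

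- **(a)** $T$ is a shortest tour.
- **(b)** If a tour $U$ has an edge outside $H$ at a city of level less than $2m$, then $c(U)>c(T)+4\eta$.
- **(c)** $c(T')<c(T)+\eta/2$.

By Lemma 5, $c(T)=2u\sum_{v\in H_0}r_v$, and every tour of the vertices of $H_0$ costs at least this much. Any tour of the cities can be shortcut so that it visits one prescribed city of each block. This proves (a).

For (b), shortcut so that both ends of the given edge are kept. The edge becomes a nonedge of $H_0$, and it contributes an excess of at least $\lambda^{2m-1}/50>4\eta$.

For (c), every edge $vw$ of $T'$ at a city of level less than $D$ lies in $H$ and costs $u(r_v+r_w)$. Every other edge costs at most $r_v+r_w$. Summing over cities, we obtain
$$c(T')-c(T)\le2\sum_{\ell(v)\ge D}r_v\le2\Bigl(\frac{3^{D+1}\lambda^D}{1-\lambda}+n\lambda^{D+h}\Bigr)<12(0.9)^D .$$
Since $0.9^{110}<10^{-5}$, this is less than $0.09^m/400=\eta/2$.

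We now make the points distinct. Keep the first city of each block in place. Spread the others, in order, along a very short initial part of the edge of $T$ that leaves the block. The cost of $T$ is unchanged, and shortcutting to the first city of each block shows that (a) still holds. The strict inequalities (b) and (c) persist if the displacements are small enough.

*Step 3: moving the root.* The four neighbors of $v_0$ lie at $\lambda f_1,\dots,\lambda f_4$, where the $f_i$ are orthonormal and $p_{v_0}=(f_1+f_2+f_3+f_4)/2$. Let $f_1,f_2$ correspond to the neighbors in $T'$. Move $v_0$ by the vector $\eta(f_1+f_2-f_3-f_4)/2$, which has length $\eta$.

The two edges of $T'$ at $v_0$ now have squared length $0.79+\eta^2-0.3\eta$. The two edges of $T$ at $v_0$ have squared length $0.79+\eta^2+0.3\eta$. All four lengths are below 1, so $c(T')-c(T)$ has decreased by at least $0.6\eta$. By (c), statement 1 holds.

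*Step 4: shorter tours.* Let $c(U)<c(T)$ in the final instance. If $U$ agreed with $T$ at $v_0$, Step 3 would not have changed $c(U)-c(T)$, contradicting (a). So there is an edge $v_0v_1\in T\setminus U$. Step 3 changed $c(U)-c(T)$ by at most $4\eta$. So by (b), all edges of $U$ at cities of level less than $2m$ lie in $H$.

Each city meets equally many edges of $T\setminus U$ and of $U\setminus T$. We may therefore continue from $v_1$ along edges taken alternately from $U\setminus T$ and $T\setminus U$. Up to level $2m$, these edges lie in the tree $H[W]$, so each leads one level deeper, and those from $U\setminus T$ belong to $T'$. This gives the path in statement 2. ♦

## 6. An Upper Bound for Every Small Neighborhood

A neighborhood of size $n^b$ is unlikely to contain a tour that shares with a random $T'$ an alternating path having more than $b$ edges of $T'$. Together with Lemma 6, this gives our second theorem.

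**Theorem 2.** *There is an absolute constant $C$ such that, for every positive integer $b$, there are $\gamma>0$ and $n_0$ with the following property. Let $d\ge Cb$ and $n\ge n_0$, and let $N$ be any neighborhood structure with $|N(T)|\le n^b$. Then for the class $\mathbf E_d$, the set $N^*(T)$ contains at most an $n^{-\gamma n}$ fraction of all tours.*

**Proof.** Let $C=2C_0$, $m=b+1$, $D=110m$ and $g=2D+3$. An *obstruction* is a configuration of one of the following two types. It consists of edges of $T$ and of distinct edges marked as *new*.

1. A cycle with at most $g$ edges, at least one of them new. We allow an edge of $T$ together with a new copy of itself.
2. A path with $2m$ edges that lie alternately in $T$ and in $U\setminus T$, for some $U\in N(T)$. The $m$ edges from $U\setminus T$ are new.

The set of obstructions does not depend on $T'$. An obstruction *occurs* if its new edges all belong to $T'$. Give an obstruction with $j$ new edges the weight $(4/n)^j$.

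A cycle with $j$ new edges can be traversed so that its last edge is new. It is then specified by its length, its first city, the kind of each step (forward on $T$, backward on $T$, or new), and the targets of $j-1$ new steps. So there are at most $g3^gn^j$ such cycles. There are at most $n^b\cdot n\cdot2^{2m}=4^mn^m$ obstructions of the second type. Hence the total weight of all obstructions is at most a constant $B$ depending only on $b$.

Suppose that $T'\in N^*(T)$ and $n>g$. We claim that an obstruction occurs within distance $D+1$ of every city $v_0$ in $G$. If the cities within that distance do not induce a tree, they contain a cycle of length at most $g$. This cycle uses an edge of $T'$, so it is an obstruction of the first type. If they do induce a tree, take the instance of Lemma 6. Since $c(T')<c(T)$ and $T'\in N^*(T)$, the tour $T$ is not locally optimal in this instance. So some $U\in N(T)$ is shorter than $T$, and Lemma 6 supplies an obstruction of the second type.

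Fewer than $3^g$ cities lie within distance $2D+2$ of any city. We can therefore greedily choose $q=\lfloor n/3^g\rfloor$ cities whose balls of radius $D+1$ are disjoint. Thus $q$ obstructions occur on disjoint sets of cities.

Any such family has at most $gq\le n/2$ new edges. By (1), the probability that it occurs for a random $T'$ is at most the product of its weights. Summing over unordered families gives
$$\Pr\bigl(T'\in N^*(T)\bigr)\le B^q/q! .$$
For $\gamma=3^{-g}/2$ and large $n$, this is at most $n^{-\gamma n}$. ♦

The set $k\text{-opt}(T)$ has at most $(2n)^k\le n^{k+1}$ members for large $n$. Enlarging the class of instances can only shrink an extended neighborhood. The two theorems therefore give the following.

**Corollary 1.** *Fix $k\ge2$ and $d\ge1$, and consider either $\mathbf E_d$ or $\mathbf X_d$. As $n\to\infty$, the fraction of tours in $k\text{-opt}^*(T)$ tends to 1 if $d\le k/100$, and it tends to 0 if $d\ge C(k+1)$.*

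## 7. The Extended Neighborhood for Doubling Metrics

Arguments based on packing often extend from normed spaces to metrics of bounded doubling dimension. Theorem 1 does not. Say that a metric has *doubling dimension one* if every ball is covered by two balls of half its radius.

The next proof follows that of Theorem 3 of Orlin and Sharma [2002]. They add the same constant to every edge, whereas we add a different amount at each city.

**Proposition 1.** *For every neighborhood structure $N$, the extended neighborhood for metrics of doubling dimension one equals the extended neighborhood for arbitrary costs. If $|N(T)|\le n^b$ for a fixed $b$, it contains an $n^{-\Omega(n)}$ fraction of all tours.*

**Proof.** Given arbitrary costs, scale them so that $|c_{ij}|\le1$, and put $c'_{ij}=10^i+10^j+c_{ij}$ for $i\ne j$. Then $c'$ is a metric. The difference $c'(U)-c(U)$ is the same for all tours $U$, so the two instances order the tours in the same way.

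Consider a ball of radius $r$ with at least two cities, and let $j$ be its largest city. Then $r\ge10^j$. The other cities of the ball are within $2\cdot10^{j-1}+1\le r/2$ of one another. So two balls of radius $r/2$ cover it, which proves the first statement.

The second statement follows from Theorem 2, since arbitrary costs include $\mathbf E_d$ for every $d$. ♦

## 8. Conclusions

For arbitrary costs, and even for doubling metrics, a neighborhood of polynomial size has an extended neighborhood containing a vanishing fraction of the tours. In a normed space of fixed dimension, it can contain almost all of them. The required exponent grows linearly with the dimension, and $k$-opt attains this order among all cost-independent neighborhoods.

We have not tried to optimize the constants 100 and $C$, and the second is very large. Our theorems leave open what happens between the two bounds. In particular, they do not determine the fraction of tours in $2\text{-opt}^*$ or $3\text{-opt}^*$ for the Euclidean plane. It would also be interesting to know whether the transition in Corollary 1 takes place at a single value of the ratio $k/d$ as $d$ grows.

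## References

Ball, K. 1997. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1–58.

Brodowsky, U. A., S. Hougardy, and X. Zhong. 2023. The approximation ratio of the $k$-Opt heuristic for the Euclidean traveling salesman problem. *SIAM Journal on Computing* **52**, 841–864.

Chandra, B., H. Karloff, and C. Tovey. 1999. New results on the old $k$-opt algorithm for the traveling salesman problem. *SIAM Journal on Computing* **28**, 1998–2029.

Clarke, G., and J. W. Wright. 1964. Scheduling of vehicles from a central depot to a number of delivery points. *Operations Research* **12**, 568–581.

Jünger, M., and W. R. Pulleyblank. 1993. Geometric duality and combinatorial optimization. In *Jahrbuch Überblicke Mathematik 1993*, Vieweg, 1–24.

Kühn, D., D. Osthus, and V. Patel. 2016. A domination algorithm for {0,1}-instances of the travelling salesman problem. *Random Structures & Algorithms* **48**, 427–453.

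Lin, S., and B. W. Kernighan. 1973. An effective heuristic algorithm for the traveling-salesman problem. *Operations Research* **21**, 498–516.

Orlin, J. B., and D. Sharma. 2002. The extended neighborhood: definition and characterization. MIT Sloan School of Management, Working Paper 4392-02.

Punnen, A. P., F. Margot, and S. N. Kabadi. 2003. TSP heuristics: domination analysis and complexity. *Algorithmica* **35**, 111–127.

Savage, S., P. Weiner, and A. Bagchi. 1976. Neighborhood search algorithms for guaranteeing optimal traveling salesman tours must be inefficient. *Journal of Computer and System Sciences* **12**, 25–35.

Sleator, D. D., and R. E. Tarjan. 1983. A data structure for dynamic trees. *Journal of Computer and System Sciences* **26**, 362–391.
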